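# A Short Convergence Proof for Fully Corrective Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Corrective Binning learns the thresholds and the weights of a scoring system together. Sokolovska, Chevaleyre and Zucker bound its excess risk over any scoring model $\hat\theta$, after $T$ iterations with a convex $\beta$-smooth loss, by $2\beta(\|\hat\theta\|_1+\|\hat\theta\|_{\rm fused})^2/T$.

We give a short, self-contained proof of the stronger bound $2\beta\|\hat\theta\|_{\rm fused}^2/(T+1)$. It consists of one observation about thresholds and one telescoping sum. As in the original description of the method, two bins are merged only when this does no harm. The original pseudocode omits this test, and we show that the guarantee is false if merges are unconditional.

## 1 Introduction

A scoring system cuts the range of each variable into bins, awards points for each bin, and predicts from the total. Table 1 shows the age component of the DiaRem clinical score [7].

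| Age in years | up to 39 | 40–49 | 50–59 | 60 and over |
|---|---|---|---|---|
| Score | 0 | 1 | 2 | 3 |

*Table 1: One variable of a scoring system.*

The same score can be written with thresholds instead of bins:
$$3-\mathbb 1\{\text{age}\le 39\}-\mathbb 1\{\text{age}\le 49\}-\mathbb 1\{\text{age}\le 59\}.$$
The coefficients of the thresholds are the jumps between neighbouring bins. The sum of their absolute values is called the fused norm.

Sokolovska, Chevaleyre and Zucker [6] introduced Fully Corrective Binning (FCB), which repeatedly splits a bin and refits all the weights. Their main result [6, Proposition 5] states that the model $\theta^{(T)}$ obtained after $T$ iterations satisfies
$$R(\theta^{(T)})\le R(\hat\theta)+\frac{2\beta\,(\|\hat\theta\|_1+\|\hat\theta\|_{\rm fused})^2}{T}\tag{1.1}$$
for every scoring model $\hat\theta$ in minimal form, where $R$ is the empirical risk.

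The apparent difficulty is that the bins of $\hat\theta$ need not match the bins of the algorithm, nor the pieces it can create by one split. This difficulty disappears when $\hat\theta$ is written with thresholds. A half-line consists of some whole current bins and one piece of a bin, and after refitting the gradient vanishes on whole bins. By examining the pieces, FCB therefore already examines every threshold.

Section 2 reviews earlier work. Section 3 proves (1.1) without the term $\|\hat\theta\|_1$. Section 4 treats the merge step, and Section 5 concludes.

## 2 Related Work

The only earlier proof of (1.1) known to us is that of [6]. It builds an auxiliary model containing all possible splits and uses a norm inequality stated without proof (Lemma 4 there). It then imports a progress bound from Shalev-Shwartz, Srebro and Zhang [5, Lemma A.5] and applies it recursively. Our proof needs neither the auxiliary model nor the two lemmas.

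Fully corrective selection from a fixed dictionary is analysed in [5] and by Temlyakov [8, Section 2]. We take from this work the principle that, after refitting, convexity bounds the excess risk in terms of the largest gradient coordinate. Klusowski and Tian [4] bound the gain of the best decision stump from below using the total variation of an additive model, in their analysis of CART and C4.5. Our Lemma 3 is a gradient counterpart of that idea. These three works treat algorithms other than FCB. For smooth losses, each derives a quadratic recurrence, valid while the excess risk is positive, and solves it in a separate argument.

We use a linear recurrence, which needs no case distinction. The step size $2/(t+1)$ is standard for the Frank–Wolfe method [2, 3], and so is weighting the excess risk by $t(t+1)$; see Bansal and Gupta [1]. We claim no novelty for these tools. Our contribution is the direct route to (1.1) through identity (3.6) below.

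## 3 Learning Scoring Systems

We first recall the setting and the algorithm. The whole proof is in Sections 3.3 and 3.4.

### 3.1 Preliminaries

The training data are $(X_i,Y_i)_{i=1}^N$ with $X_i\in\mathbb R^p$. The risk of a score function $f:\mathbb R^p\to\mathbb R$ is
$$R(f)=\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i).$$
As in the setting that [6] adopts from [5], the loss is convex and $\beta$-smooth in the score. That is, with $\ell'$ its derivative in the first argument,
$$0\le \ell(a+b,y)-\ell(a,y)-b\,\ell'(a,y)\le \beta b^2/2 .$$
The derivative of $R$ at $f$ is the linear functional
$$D_f(h)=\frac1N\sum_{i=1}^N\ell'(f(X_i),Y_i)\,h(X_i).$$
Averaging the inequalities for $\ell$ over the sample gives
$$R(f)+D_f(h)\;\le\;R(f+h)\;\le\;R(f)+D_f(h)+\frac\beta2\|h\|_\infty^2 .\tag{3.1}$$

**Definition 1 (Encodings).** For a variable $j$, the interval and threshold encodings are the functions
$$Z_{jlu}(x)=\mathbb 1\{l<x_j\le u\},\qquad H_{jr}(x)=\mathbb 1\{x_j\le r\}.$$
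A *binning* gives, for each variable, a partition of the real line into finitely many bins $]l,u]$. The outermost endpoints are $\pm\infty$.

### 3.2 Problem Statement

**Definition 2 (Scoring model).** A scoring model $\theta$ is a binning with a real weight $\theta_{jlu}$ for each bin. We also write $\theta$ for its score function $\sum\theta_{jlu}Z_{jlu}$. We set
$$\|\theta\|_1=\sum|\theta_{jlu}|,\qquad \|\theta\|_{\rm fused}=\sum|\theta_{jlr}-\theta_{jru}|,\tag{3.2}$$
where the second sum runs over all variables $j$ and all pairs of neighbouring bins $]l,r]$, $]r,u]$. The model is in *minimal form* if neighbouring bins have different weights. It is *fitted* if its weights minimize $R$ for its binning.

The gradient coordinate $(\nabla R(\theta))_{jlu}$ of [6] is $D_\theta(Z_{jlu})$. FCB chooses a split attaining
$$\gamma(\theta)=\max_{j,\ ]l,u],\ r\in\,]l,u]}\ \max\big(|D_\theta(Z_{jlr})|,\ |D_\theta(Z_{jru})|\big),\tag{3.3}$$
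where $]l,u]$ ranges over the current bins of variable $j$. The maximum exists because the sample is finite. A split at $r=u$ leaves the binning unchanged.

> **Algorithm 1. Fully Corrective Binning [6]**
>
> Start with one bin per variable and fit the weights, obtaining $\theta^{(0)}$.
>
> For $t=1,\dots,T$:
>
> 1. Make a split attaining $\gamma(\theta^{(t-1)})$, and refit all weights.
> 2. If $t>K$, merge the two neighbouring bins with the closest weights, and refit. Undo this step if it has increased the risk.
> 3. Call the resulting model $\theta^{(t)}$.

Here $K$ is a parameter, and ties are broken arbitrarily. As in [6], the algorithm presupposes that the minima defining the fits are attained. Every $\theta^{(t)}$ is fitted. The test in step 2 is the condition stated after equation (3.16) of [6]; we return to it in Section 4.

### 3.3 Relation to Threshold Selection

**Lemma 3.** *For every fitted model $\theta$ and every scoring model $\hat\theta$,*
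$$R(\theta)-R(\hat\theta)\le\gamma(\theta)\,\|\hat\theta\|_{\rm fused}.\tag{3.4}$$

*Proof.* Write $D=D_\theta$. Since $\theta$ is fitted, $D$ vanishes on the indicator of each of its bins. By linearity,
$$D(\theta)=D(1)=0.\tag{3.5}$$
Given a variable $j$ and a real $r$, let $]l,u]$ be the bin of $\theta$ containing $r$. Then $H_{jr}$ is $Z_{jlr}$ plus the indicators of the bins to the left of $]l,u]$. Hence
$$|D(H_{jr})|=|D(Z_{jlr})|\le\gamma(\theta).\tag{3.6}$$
A step function equals its rightmost value plus its jumps, as in the example of Section 1. Thus $\hat\theta=c+\sum(\hat\theta_{jlr}-\hat\theta_{jru})H_{jr}$ for a constant $c$, where the sum runs over the pairs of neighbouring bins of $\hat\theta$. The left inequality of (3.1), followed by (3.5) and (3.6), gives
$$R(\theta)-R(\hat\theta)\le D(\theta-\hat\theta)=-\sum(\hat\theta_{jlr}-\hat\theta_{jru})\,D(H_{jr})\le\gamma(\theta)\,\|\hat\theta\|_{\rm fused}.\qquad\square$$

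### 3.4 Convergence for Continuous Scoring Models

**Proposition 4.** *For every scoring model $\hat\theta$, every $K$ and every $T\ge1$, Algorithm 1 satisfies*
$$R(\theta^{(T)})\le R(\hat\theta)+\frac{2\beta\,\|\hat\theta\|_{\rm fused}^2}{T+1}.\tag{3.7}$$
*In particular, (1.1) holds.*

*Proof.* Put $V=\|\hat\theta\|_{\rm fused}$ and $\varepsilon_t=R(\theta^{(t)})-R(\hat\theta)$. Fix $t\ge1$, and let $\theta=\theta^{(t-1)}$ and $\eta=2/(t+1)$. Let $h$ be the indicator of the piece attaining (3.3) in the chosen split, with a sign such that $D_\theta(h)=-\gamma(\theta)$.

The function $\theta+\eta Vh$ is a scoring model on the split binning. The refit does at least as well as this model, and step 2 does not increase the risk. The right inequality of (3.1) therefore gives
$$R(\theta^{(t)})\le R(\theta)-\eta V\gamma(\theta)+\frac\beta2\eta^2V^2.\tag{3.8}$$
By Lemma 3, $V\gamma(\theta)\ge\varepsilon_{t-1}$, so $\varepsilon_t\le(1-\eta)\varepsilon_{t-1}+\beta\eta^2V^2/2$. Multiplying by $t(t+1)$ yields
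$$t(t+1)\,\varepsilon_t\le(t-1)t\,\varepsilon_{t-1}+2\beta V^2.$$
Summing over $t=1,\dots,T$ gives $T(T+1)\,\varepsilon_T\le2\beta V^2T$. $\square$

## 4 The Merge Step

The text of [6] makes each merge conditional on performance, whereas its pseudocode merges at every iteration $t>K$. Its proof considers only splits. The two versions coincide for $T\le K$, so Proposition 4 covers both in that range. This section, which is not needed for the proof above, shows what happens for larger $T$.

### 4.1 A Synthetic Counterexample

With unconditional merges, (1.1) fails for every fixed $K$. Take one variable and $N=K+2$ points $X_i=i$, with labels $Y_i=(-1)^i$. Use the loss $\ell(a,y)=(a-y)^2/2$, for which $\beta=1$.

Every iteration ends with at most $K+1$ bins, so two consecutive points receive the same score $a$. Their labels are opposite, and therefore
$$R(\theta^{(T)})\ge\frac{(a-1)^2+(a+1)^2}{2N}\ge\frac1N .$$
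Let $\hat\theta$ give each point its own bin, with weight $Y_i$. This model is in minimal form, with $R(\hat\theta)=0$, $\|\hat\theta\|_1=N$ and $\|\hat\theta\|_{\rm fused}=2N-2$. Hence (1.1) is false once $T>2N(3N-2)^2$.

It is also not enough to require that a split and the following merge together do not increase the risk. For $K=1$, every iteration in this example ends with the points grouped as $\{1\},\{2,3\}$ or as $\{1,2\},\{3\}$. Both groupings have risk $1/3$, so that weaker test accepts every merge.

### 4.2 Merges That Increase the Risk

Suppose that step 2 is allowed to raise the risk, by an amount $\delta_t$ at iteration $t$. The iterates are still fitted, and $\delta_t$ is added to the right side of (3.8). The same sum gives, for any merge rule including the unconditional one,
$$R(\theta^{(T)})\le R(\hat\theta)+\frac{2\beta\|\hat\theta\|_{\rm fused}^2}{T+1}+\sum_{t=1}^T\frac{t(t+1)}{T(T+1)}\,\delta_t .\tag{4.1}$$

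Some increase can even be allowed at no cost in the bound. In the proof of Proposition 4, add a constant to $h$ so that its values are $\pm1/2$. It is still a model on the split binning, and $D_\theta(h)$ is unchanged by (3.5). Applying (3.1) to $\theta+4\eta Vh$ shows that step 1 lowers the risk by at least
$$4\Big(\eta V\gamma(\theta)-\frac\beta2\eta^2V^2\Big).$$
A quarter of this decrease suffices for (3.8). Thus (3.7) remains true if each merge gives back at most three quarters of the decrease achieved by the preceding split.

## 5 Conclusions

After refitting, the gradient along a threshold equals the gradient along one piece of one bin. This lets us compare the iterates of FCB directly with any scoring model, and the rate follows from a telescoping sum. The resulting bound implies that of [6], does not require the minimal form, and involves no norm of the comparison model other than the fused norm.
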